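\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\mB}{{\mathcal B}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\mF}{{\mathcal F}}
\newcommand{\mI}{{\mathcal I}}
\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bI}{{\mathbb I}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\begin{frontmatter}

\title{A Logarithmic Window Threshold for BackPressure Signal Control with Estimated Turning Fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how long a sliding window a BackPressure traffic signal needs when it estimates its turning fractions from the cars it has served. We consider point-queue networks with independent turning decisions, in which any in-road may be held at red. The policy is the cyclic phase policy of Le et al.\ or ordinary BackPressure. In cycle $t$ the estimate uses the last $k(t)=o(\sqrt t)$ cars served, with missing cars counted as exits, and we assume that $k(t)/\log t$ has a limit. If the limit is infinite, the policy is stable at every load below one. If the limit is finite, there are networks of arbitrarily small load on which it is unstable, and a single such network defeats all constant windows. We also show that an unbiased estimator, which has been claimed to suffice, does not ensure stability.
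\end{abstract}

\end{frontmatter}

\section{Introduction}

Urban signals have to cope with traffic whose volume and direction are not known in advance. BackPressure control is attractive for this task because each junction acts on nearby queues and needs no forecast of demand. It was developed for radio networks \cite{TE} and carried over to roads in \cite{Wong,Varaiya}; see \cite{Review} for a recent survey.

The policy does need the turning fractions, that is, the probabilities with which a served car joins each downstream queue. There are broadly two ways to do without prior knowledge of them: (a) change the weights so that the fractions do not appear, or (b) estimate the fractions while the signals run. Approach (a) is taken in \cite{Gregoire}, with a guarantee for heavily congested conditions.

Within approach (b), Varaiya \cite{Varaiya} proves stability on the hypothesis that the estimates converge, and Xiao et al.\ \cite{Xiao} study a modified policy with fading-memory estimators. Le et al.\ \cite{Le} introduce the cyclic phase policy, which gives every phase a positive share of every cycle. They propose averaging over a window of fixed length, and they state that any unbiased estimator preserves maximal stability. This statement has passed into the later literature \cite{Li}, and rolling windows are offered in current software \cite{SUMOMP}.

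We ask how long the window has to be. The question is delicate because a signal learns where cars turn only by letting them through. When its recent sample overstates the flow towards a congested road, it withholds green, and the sample is then not replaced. Such persistence of discouraging samples is known as the hot stove effect \cite{DM}. The cyclic phase policy does not remove it, since its green shares can be exponentially small in the queue lengths.

The closest earlier work concerns learning service statistics under MaxWeight. Neely \cite{Neely} combines a window of samples with forced exploration, and \cite{SSM,YSY,FLW} use optimistic estimates. Yang, Srikant and Ying \cite{YSY} also give an example in which a few unlucky initial samples lock the empirical mean into a wrong schedule for ever. We know of no earlier result that identifies the window length at which stability is lost.

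Our main result does so for networks in which any in-road may be held at red. Let the estimate in cycle $t$ use the last $k(t)=o(\sqrt t)$ cars served, and let $k(t)/\log t\to c\in[0,\infty]$. Then the fraction of capacity that the policy guarantees over all such networks is
\[
1\quad\text{if }c=\infty,\qquad\qquad 0\quad\text{if }c<\infty .
\]
In particular, lengthening a constant window does not improve the guarantee at all. The negative half is the main contribution. Its mechanism differs from that of \cite{YSY} in that it needs no estimate to be frozen permanently. Instead, over long periods a signal behaves as though the \emph{largest} estimate its window produces were the true fraction, and this leads to growing oscillations. The size of that largest estimate is governed by the Erd\H{o}s--R\'enyi law \cite{ER}, which is the source of the logarithm.

We also give two shorter results on unbiasedness. The first is a counterexample to Theorem~1 of \cite{Le} under the hypotheses of that paper. The second is a two-junction network with fixed phases on which every unbiased estimator computed from an in-road's own served cars makes the cyclic phase policy unstable, at arbitrarily small demand.

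Section~\ref{sec:policy} sets out the model and the policy, and Section~\ref{sec:math} states the results. Section~\ref{sec:ex} constructs the unstable networks and explains their behaviour. Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{BackPressure Signal Control with a Sliding Window}\label{sec:policy}

\subsection{Notation and Network description}

We follow the notation of \cite{Le} where possible. A network has a finite set $\mJ$ of junctions and a finite set $\mI$ of in-roads, and we write $i\in j$ when in-road $i$ belongs to junction $j$. Junction $j$ has a finite set $\mS_j$ of phases. A phase is a vector $\sigma=(\sigma_i:i\in j)$, where $\sigma_i\in[0,S_{\max}]$ is the mean number of cars that $i$ could discharge if $\sigma$ received all the green time of a cycle. Lost time is thus included in $\sigma$. Every in-road is served by some phase. Let $\mC$ be the set of vectors $(s_i:i\in\mI)$ whose restriction to each junction $j$ lies in the convex hull of $\mS_j$.

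The network \emph{allows holding} if replacing any entry of a phase by zero gives another phase. This is the customary assumption for switched networks \cite{TE,BDW}. It implies that $s'\in\mC$ whenever $0\le s'\le s\in\mC$.

A car served at $i$ joins $i'$ with probability $\bar p_{ii'}$ and exits with the remaining probability. The matrix $\bar p$ has spectral radius less than one.

\subsection{Queue Dynamics Model}

Cycles are numbered $t=0,1,2,\dots$. The queue at in-road $i$ at the start of cycle $t$ is $Q_i(t)$. Queues are measured exactly, and $Q(0)=0$. The external arrivals $A(t)$ are i.i.d.\ bounded vectors of nonnegative integers with mean $a$. The $m$th car served at $i$ has destination $Y_{i,m}$, and all destinations are independent with the law given by $\bar p$.

Let $\mF_t$ be the history before cycle $t$; it contains the destinations of served cars only. The policy gives phase $\sigma$ of junction $j$ an $\mF_t$-measurable share $P^j_\sigma(t)$ of the green time. The potential service $S_i(t)$ is an integer in $[0,S_{\max}]$ with
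\[
\bE[S_i(t)\mid\mF_t]=\mu_i(t):=\sum_{\sigma\in\mS_j}\sigma_iP^j_\sigma(t),\qquad i\in j .
\]
The pair $(\mF_t,S(t))$ is independent of the present and future arrivals and of the destinations not yet used, which are also independent of each other. We write $D_i(t)=S_i(t)\wedge Q_i(t)$ for the departures and $N_i(t)=\sum_{u<t}D_i(u)$ for their running total. Then
\[
Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t)+\sum_{i'}\#\{m:N_{i'}(t)<m\le N_{i'}(t+1),\ Y_{i',m}=i\}.
\]

All our counterexamples are \emph{Bernoulli networks}. In these, every $\sigma_i\le 1/2$, the $A_i(t)$ are independent Bernoulli variables with means in $(0,1)$, and $S_i(t)=\bI[U_i(t)\le\mu_i(t)]$ for independent uniform variables $U_i(t)$. At most one car then leaves an in-road in a cycle. Its destination may equivalently be drawn afresh in each cycle, so these networks are instances of the model of \cite{Le}.

\subsection{Control Policy}

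Fix $\eta\in(0,\infty]$ and a deterministic sequence of positive integers $k(t)$. Cycle $t$ is planned as follows.
\begin{enumerate}
\item Estimate the turning fractions from the last $k(t)$ cars served:
\begin{equation}\label{window}
\bar q_{ii'}(t)=\frac{\#\{m\ge1:\ N_i(t)-k(t)<m\le N_i(t),\ Y_{i,m}=i'\}}{k(t)} .
\end{equation}
If fewer than $k(t)$ cars have been served, the missing cars thus count as exits.
\item Compute the weights of the in-roads and of the phases,
\[
\hat w_i(t)=Q_i(t)-\sum_{i'}\bar q_{ii'}(t)Q_{i'}(t),\qquad W_\sigma(t)=\sum_{i\in j}\sigma_i\hat w_i(t).
\]
\item Divide the green time at junction $j$ according to
\begin{equation}\label{split}
P^j_\sigma(t)=\frac{e^{\eta W_\sigma(t)}}{\sum_{\pi\in\mS_j}e^{\eta W_\pi(t)}} .
\end{equation}
For $\eta=\infty$, divide it equally among the phases of largest weight.
\end{enumerate}
Steps 2 and 3 are the cyclic phase policy of \cite{Le} when $\eta<\infty$, and ordinary BackPressure when $\eta=\infty$. We will often use the fact that a phase whose weight trails another by $\Delta>0$ has share at most $e^{-\eta\Delta}$.

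In a Bernoulli network with constant $k$, \eqref{window} is the moving average proposed in \cite{Le}, taken over those cycles in which a turning fraction can be observed.

\section{Mathematical Results - The Window Needed for Stability}\label{sec:math}

\subsection{Load, Slack and Queueing Stability}

Write $Q^\Sigma(t)=\sum_iQ_i(t)$. As in \cite{Le,Varaiya}, the network is \emph{stable} if
\[
\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\bE Q^\Sigma(t)<\infty .
\]
We say that the queues \emph{diverge} if $\liminf_t Q^\Sigma(t)/t>0$ with positive probability. By Fatou's lemma, divergence implies instability.

Let $\lambda=(I-\bar p^{\mathsf T})^{-1}a$ be the vector of total flows. The \emph{load} is the least $\rho\ge0$ such that $\lambda\le\rho s$ for some $s\in\mC$. The stability region of \cite{Le} consists of the demands of load below one. A demand has \emph{slack} $\epsilon>0$ if some $s\in\mC$ satisfies
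\begin{equation}\label{slack}
a_i+\epsilon+\sum_{i'}s_{i'}\bar p_{i'i}\le s_i\qquad\text{for all }i\in\mI .
\end{equation}
When holding is allowed, every demand of load below one has positive slack, because $s=(I-\bar p^{\mathsf T})^{-1}(a+\epsilon\mathbf 1)$ lies in $\mC$ for small $\epsilon$.

\subsection{Main Theoretical Results}

We first show that unbiasedness is not the right criterion. The hypothesis in \cite{Le} is that the estimate is unbiased and independent of the history of the queues. The following estimator has both properties.

\begin{proposition}\label{prop:fresh}
Fix $k\ge1$ and $\rho\in(0,1)$. Replace \eqref{window} by the frequencies in $k$ sample destinations per in-road, drawn afresh in every cycle and independently of everything else. There is a Bernoulli network with holding and with load at most $\rho$ whose queues diverge for every $\eta\in(0,\infty]$.
\end{proposition}

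The step that fails in \cite{Le} is in its Lemma~5 (arXiv numbering). There the green shares are treated as determined by the measured queues, although they also depend on the estimate.

Next consider estimators that use real departures, with any amount of memory. Call such an estimator \emph{unbiased} if there is an $m_0\ge1$ with the following property. Whenever $N_i(t)=m\ge m_0$, the estimate for a link $ii'$ is a real-valued function $f_{ii',t,m}(Y_{i,1},\dots,Y_{i,m})$. For fixed $t$ and $m$, this function has mean $\bar p_{ii'}$ whatever the turning probabilities on the links may be. The frequency among all cars served so far is one example.

\begin{proposition}\label{prop:unbiased}
Consider the two-junction network of Section~\ref{sec:two}, which does not allow holding, with any arrival rates $0<a_l<a_h<1/4$. The demand has positive slack. Nevertheless, for every $\eta\in(0,\infty)$ and every unbiased estimator, with positive probability only finitely many cars are ever served, so the queues diverge.
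\end{proposition}

Our main theorem shows that short windows fail even when holding is allowed and no car can visit an in-road twice.

\begin{theorem}\label{thm:short}
For every $c\in[0,\infty)$ and $\rho_0>0$ there is a Bernoulli network with holding, acyclic routing and load at most $\rho_0$ that has the following property. For every $\eta\in(0,\infty]$ and every window \eqref{window} with $k(t)/\log t\to c$, the queues diverge. On the network for $c=0$, every constant window moreover gives $Q^\Sigma(t)\to\infty$ almost surely.
\end{theorem}

Slightly longer windows are sufficient.

\begin{theorem}\label{thm:long}
Consider any network, with or without holding, any $\eta\in(0,\infty]$ and a demand with slack $\epsilon$. Use the window \eqref{window} with $k(t)=o(\sqrt t)$. Suppose that $c=\liminf_t k(t)/\log t\in(0,\infty]$ satisfies $2|\mI|S_{\max}/\sqrt c<\epsilon$. Then
\[
\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\bE Q^\Sigma(t)\le\frac{K}{\epsilon-2|\mI|S_{\max}/\sqrt c},
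\]
where $K$ depends only on the network, the bound on the arrivals and $\eta$.
\end{theorem}

For $c=\infty$ the bound is $K/\epsilon$, which is what the same drift argument gives with known turning fractions. Together the two theorems give the threshold.

\begin{corollary}
Let $\eta\in(0,\infty]$, $k(t)=o(\sqrt t)$ and $k(t)/\log t\to c\in[0,\infty]$. If $c=\infty$, the policy is stable on every network with holding at every load below one. If $c<\infty$, there is no positive load up to which it is stable on all such networks.
\end{corollary}

The order $\log t$ is also sharp for one fixed network and demand. On the network of Theorem~\ref{thm:short} with $c=0$, every window of length $o(\log t)$ fails, while a large multiple of $\log t$ succeeds. Theorem~\ref{thm:long} also applies to the network of Proposition~\ref{prop:unbiased}. There is no conflict, because counting missing cars as exits biases \eqref{window} in favour of serving a neglected in-road. This is a simple form of the optimism used in \cite{SSM,YSY,FLW}.

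\section{Unstable Networks - Construction and Parameter Design}\label{sec:ex}

We now define the three Bernoulli networks. The descriptions of their behaviour in this section are informal; the proofs are in \ref{app:proofs}.

\subsection{Single Junction}\label{sec:one}

For Proposition~\ref{prop:fresh}, set
\[
M=\log\frac{16}{\rho},\qquad \beta=\frac{\rho}{64(M+1)},\qquad \pi=\frac{\rho\beta}{8},\qquad n=\lceil M/\pi\rceil,
\]
and define $\xi$ by $1-(1-\xi)^k=\pi$. One junction has $n$ in-roads. It can serve any one of them at rate $1/2$, or any subset of them, including the empty set, at rate $\beta$ each. A served car exits with probability $\xi$ and otherwise rejoins its own in-road. Each arrival rate is $\rho\beta\xi$, so $\lambda_i=\rho\beta$ and the load is at most $\rho$.

In a typical cycle only a few in-roads have an exit in their sample. The policy serves one of these alone and passes over the far more productive joint phase. This is an instance of the optimizer's curse \cite{SW}.

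\subsection{Two Junctions}\label{sec:two}

For Proposition~\ref{prop:unbiased}, junction $j\in\{1,2\}$ has in-roads $h_j$ and $l_j$ with arrival rates $a_h$ and $a_l$. It has two phases. The traffic phase serves both in-roads at rate $1/2$, and the pedestrian phase serves neither. A car served at junction $j$ joins $h_{3-j}$ with probability $1/4$ and otherwise exits. Taking every $s_i=1/2$ in \eqref{slack} gives slack $1/4-a_h$.

\subsection{Large Corridor Network}\label{sec:corr}

For Theorem~\ref{thm:short}, put $\rho=\min\{\rho_0/3,10^{-3}\}$ and choose an integer $r\ge4$ with
\begin{equation}\label{rdef}
\rho(1+\rho/3)^{r-3}\ge100 .
\end{equation}
Given $\delta\in(0,1]$, put
\[
\theta=\delta/8,\qquad b_\ell=\theta^\ell/2,\qquad n=\lceil\rho^{-2}\theta^{-2r}\rceil .
\]
The in-roads are arranged in levels $0,\dots,r$. Each level $\ell<r$ is a single in-road, also denoted $\ell$. Level $r$ consists of $n$ in-roads, which we call \emph{lanes}. An in-road $i$ at level $\ell$ has service rate $b_i:=b_\ell$ and arrival rate $\rho b_\ell$. A car served at level $\ell\ge1$ continues to in-road $\ell-1$ with probability $p$ and otherwise exits. Cars served at in-road $0$ exit.

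Each of the in-roads $1,\dots,r-1$ has a junction to itself, with one green phase and one red phase. In-road $0$ shares a junction with the lanes. That junction can serve either in-road $0$ alone or any subset of the lanes, including the empty set.

It remains to choose $\delta$ and $p$. Let
\[
\kl(\delta,p)=\delta\log\frac\delta p+(1-\delta)\log\frac{1-\delta}{1-p}.
\]
We require $np\le\rho$, together with
\begin{equation}\label{deltadef}
\delta=1\ \text{ if }c=0,\qquad\quad p<\delta<1\ \text{ and }\ c\,\kl(\delta,p)=1\ \text{ if }c>0 .
\end{equation}
For $c=0$ take $p=\rho/n$. For $c>0$, each $\delta\in(0,1)$ determines a unique $p\in(0,\delta)$. Since $\kl(\delta,p)\le\delta\log(\delta/p)$, we have $p\le e^{-1/(c\delta)}$. As $n$ grows only polynomially in $1/\delta$, any small enough $\delta$ gives $np\le\rho$.

The lanes carry flow $\rho b_r$. Downward induction gives $\lambda_\ell\le\rho b_\ell+np\,b_{\ell+1}\le2\rho b_\ell$ for $\ell<r$. The load is therefore at most $3\rho\le\rho_0$.

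When queues are large, each signal behaves as if the continuing fraction were $\delta$ instead of $p$. If the lanes take the shared junction for a while, a queue forms at in-road $0$. It stops level $1$, whose queue stops level $2$, and so on up to the lanes. The levels are then released one at a time. Each waits longer than the previous one by a fixed factor, since traffic keeps arriving while it waits. The lanes are released last, with a much larger backlog than before, and the pattern repeats.

Instability through growing oscillations goes back to \cite{KS,RS}. The use of many parallel queues to control priority under a MaxWeight rule also appears in \cite{BDW}.

\section{Conclusion}\label{sec:concl}

We have located the window length at which BackPressure with estimated turning fractions becomes maximally stable. For networks with holding, and windows of $o(\sqrt t)$ cars whose ratio to $\log t$ has a limit, the guaranteed load jumps from zero to one when that limit becomes infinite. Neither unbiased estimates nor the positive green shares of the cyclic phase policy ensure stability.

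These are worst-case and long-run statements. The corridor is very large and has widely differing service rates, and we give no estimate of how soon its oscillation begins. We have not treated windows that discard old cars during red, or policies with a fixed minimum green. Those designs, and the size of the effect on ordinary street grids, remain to be studied.

\appendix

\section{Extremes of the Estimated Turning Fraction}

The following is the form of the Erd\H{o}s--R\'enyi law \cite{ER} that we need. It says that the estimate never rises appreciably above $\delta$, but comes close to $\delta$ in every long run of cars.

\begin{lemma}\label{lem:ER}
Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $p\in(0,1)$, and put $\xi_m=0$ for $m\le0$. Let $k(t)/\log t\to c<\infty$, let $\delta$ satisfy \eqref{deltadef}, and define
\[
z(m,t)=\frac1{k(t)}\sum_{m-k(t)<l\le m}\xi_l .
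\]
For each $\kappa\in(0,1)$, almost surely the following hold for all large $X$.
\begin{enumerate}
\item[(i)] $z(m,t)\le\delta+\kappa$ for all $m\le X/\kappa$ and all $t\in[\kappa X,X/\kappa]$.
\item[(ii)] Any $\lceil\kappa X\rceil$ consecutive integers in $[1,X/\kappa]$ include an $m$ such that $z(m,t)\ge\delta-\kappa$ for all $t\in[\kappa X,X/\kappa]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The assertions strengthen as $\kappa$ decreases. Also, those for $(\kappa/2,X')$ imply those for $(\kappa,X)$ when $X\le X'<2X$. We may therefore take $\kappa$ small and $X$ a power of two, and apply the Borel--Cantelli lemma. Let $k^-$ and $k^+$ be the least and greatest values of $k(t)$ on $[\kappa X,X/\kappa]$. Both equal $(c+o(1))\log X$.

Part (i) is trivial if $c=0$. If $c>0$, there are $O(X\log X)$ relevant pairs $(m,k(t))$. By Chernoff's bound, each violates (i) with probability at most $X^{-c\,\kl(\delta+\kappa,p)+o(1)}$. Since $c\,\kl(\delta+\kappa,p)>1$, the union bound is summable over powers of two.

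For (ii) with $c=0$, call a block of $k^+$ consecutive indices \emph{full} if all its variables equal one. This has probability $p^{k^+}=X^{-o(1)}$. With $c>0$, call a block of $k^-$ consecutive indices full if it contains at least $(\delta-\kappa)k^+$ ones. By Cram\'er's theorem this has probability $X^{-c\,\kl(\delta-\kappa,p)+o(1)}$, where $c\,\kl(\delta-\kappa,p)<1$.

In both cases the last index of a full block has the property required in (ii). For some $\beta>0$ and all large $X$, a block is full with probability at least $X^{-1+2\beta}$, and any $\lceil\kappa X\rceil$ consecutive integers contain at least $X^{1-\beta}$ disjoint blocks. So (ii) fails with probability at most $(X/\kappa)\exp(-X^\beta)$, which is summable.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

We begin with the setting and two lemmas for the corridor. We then prove the propositions and Theorem~\ref{thm:long}, and finish with Theorem~\ref{thm:short}.

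\subsection{Regular paths of the corridor}\label{app:regular}

Fix the network of Section~\ref{sec:corr}, a value of $\eta$, and a window with $k(t)/\log t\to c$. We define three events.

\begin{enumerate}
\item Apply Lemma~\ref{lem:ER} to each in-road $i\ne0$, with $\xi_m$ indicating that its $m$th car continues. Its estimate in cycle $t$ is then $z(N_i(t),t)$. For each integer $l\ge2$ choose a deterministic $X_l$ such that, with probability at least $1-2^{-l-1}$, (i) and (ii) hold with $\kappa=1/l$ for all $X\ge X_l$ and all $i\ne0$. Let $\Omega_1$ be the intersection of these events. It depends only on the destinations, and $\bP(\Omega_1)\ge3/4$.

\item Let $\Omega_2(t_0)$ be the event that $U_i(t)>1/2$ for all $i$ and all $t<t_0$, so that no car is served, and that the arrivals before $t_0$ number $t_0$ at in-road $r-1$, $\lfloor2\theta t_0\rfloor$ at each lane, and zero elsewhere. It has positive probability and is independent of $\Omega_1$.

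\item Let $D_i^+(t)$ be the number of cars that leave $i\neq0$ in cycle $t$ and continue. Let $\Omega_3(t_0)$ be the event that, for all $t\ge t_0$, the sums over $t_0\le u<t$ of each of
\begin{equation}\label{mart}
A_i(u)-a_i,\qquad D_i(u)-\mu_i(u)\bI[Q_i(u)>0],\qquad D_i^+(u)-pD_i(u)\ \ (i\ne0)
\end{equation}
are at most $t^{3/4}$ in absolute value for all $i$, and that
\begin{equation}\label{noservice}
D_i(t)=0\quad\text{whenever}\quad\hat w_i(t)\le-\sqrt t .
\end{equation}
\end{enumerate}

The terms in \eqref{mart} are martingale differences bounded by one. By Azuma's inequality, each bound fails at time $t$ with probability at most $2e^{-\sqrt t/2}$. Comparing each phase that serves $i$ with the same phase with $i$ held at red shows that \eqref{noservice} fails at time $t$ with probability at most $e^{-\eta b_i\sqrt t}$. These estimates hold conditionally on $\Omega_2(t_0)$ and are summable in $t$. Hence $\bP(\Omega_3(t_0)\mid\Omega_2(t_0))\to1$ as $t_0\to\infty$.

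We call a path in $\Omega_1\cap\Omega_2(t_0)\cap\Omega_3(t_0)$ \emph{regular from $t_0$}. For every large $t_0$, such paths have positive probability.

\subsection{Lemmas}

Consider nonnegative Lipschitz functions $(x_i(t):i\in\mI)$ on $[0,\infty)$. Write $y$ and $y_-$ for the largest and smallest of the values $x_g$ over the lanes $g$. We call $x$ a \emph{fluid solution} if the following hold for almost every $t$.
\begin{enumerate}
\item[(F1)] $\dot x_i=\alpha_i-u_i$, where $u_i\in[0,1]$, $\alpha_i\in[\rho,2\rho]$, and $\alpha_g=\rho$ for every lane $g$.
\item[(F2)] If $i$ is at level $\ell\ge1$ and $x_i<8x_{\ell-1}$, then $u_i=0$.
\item[(F3)] If $1\le\ell\le r-1$ and $x_\ell>8x_{\ell-1}$, then $u_\ell=1$.
\item[(F4)] If $x_0>0$ and $y<8x_{r-1}$, then $u_0=1$.
\item[(F5)] If $y_->8x_{r-1}+\rho^2x_0$, then $u_0=0$.
\item[(F6)] If $g,h$ are lanes and $x_g>x_h$, then $u_g\ge u_h$.
\end{enumerate}
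The first lemma shows that large queues on regular paths follow these rules.

\begin{lemma}\label{lem:limit}
For $\nu=1,2,\dots$, take a path that is regular from some $t_0^\nu$, a cycle $\tau_\nu\ge t_0^\nu$ and a number $X_\nu$. Suppose that $X_\nu\to\infty$ and that $\tau_\nu/X_\nu$ is bounded away from $0$ and $\infty$. Then a subsequence of
\[
x_i^\nu(t)=\frac{Q_i(\tau_\nu+\lfloor X_\nu t\rfloor)}{b_iX_\nu}
\]
converges uniformly on compact sets to a fluid solution.
\end{lemma}

\begin{proof}
Write $X$ for $X_\nu$. The initial values are bounded because $Q^\Sigma(t)\le|\mI|t$, and the queues have bounded increments. By the Arzel\`a--Ascoli theorem, along a subsequence both $x^\nu$ and the departures since $\tau_\nu$, scaled in the same way, converge to Lipschitz functions. Let $u_i$ be the derivative of the limiting departures from $i$.

On compact time intervals the sums of \eqref{mart} are $o(X)$. Hence $u_i$ is the limiting local average of $\mu_i\bI[Q_i>0]/b_i$, and it lies in $[0,1]$. External arrivals contribute $\rho$ to $\alpha_i$. Internal arrivals contribute at most $np\theta\le\rho$, and nothing at a lane. This proves (F1).

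The conditions in (F2)--(F6) define open sets of times, so it suffices to work on a compact interval where the relevant condition holds. For every small $\kappa=1/l$ and all large $\nu$, the corresponding cycles $t$ lie in $[\kappa X,X/\kappa]$ and satisfy $N_i(t)+\lceil\kappa X\rceil\le X/\kappa$. Here we used $N_i(t)\le t$. Since $\delta b_{\ell-1}=8b_\ell$, an in-road $i$ at level $\ell\ge1$ satisfies
\begin{equation}\label{scaled}
Q_i-\delta Q_{\ell-1}=Xb_\ell\,(x_i^\nu-8x^\nu_{\ell-1}).
\end{equation}

Suppose the condition of (F2) holds. For small $\kappa$ and large $\nu$, \eqref{scaled} gives $Q_i(t)-(\delta-\kappa)Q_{\ell-1}(t)\le-\sqrt t$ in all the cycles concerned. Let $m$ be an index provided by Lemma~\ref{lem:ER}(ii) among the $\lceil\kappa X\rceil$ integers that follow the value of $N_i$ at the start of the interval. The counter $N_i$ moves in unit steps. If it reaches $m$, then $\hat w_i(t)\le-\sqrt t$, and by \eqref{noservice} it stays at $m$ for the rest of the interval. So at most $\lceil\kappa X\rceil$ cars depart. As $\kappa$ is arbitrarily small, $u_i=0$.

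In the other direction, Lemma~\ref{lem:ER}(i) and \eqref{scaled} give, uniformly on the interval,
\begin{equation}\label{wlower}
\hat w_i\ge Xb_\ell\,\big(x_i-8x_{\ell-1}-o(1)\big).
\end{equation}
Under the condition of (F3), the green phase therefore has positive weight of order $X$. Its share tends to one and the queue is nonempty, so $u_\ell=1$.

Under the condition of (F4), each lane has $u_g=0$ by (F2), so $x_g>0$ in the interior of the interval. There the local average of $\mu_g$ tends to zero, and hence so does the average share of the phases that serve a lane. The all-red phase trails the phase serving in-road $0$ by order $X$. Thus $u_0=1$.

For (F5), note that $nb_r^2\ge\rho^{-2}b_0^2$. By \eqref{wlower}, the phase serving all lanes has weight at least $Xb_0^2\rho^{-2}(y_--8x_{r-1}-o(1))$. The phase serving in-road $0$ has weight $Xb_0^2(x_0+o(1))$. It trails by order $X$, so $u_0=0$.

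Finally, if $x_g>x_h$, then $x_h<8x_{r-1}$ or $x_g>8x_{r-1}$. In the first case $u_h=0$ by (F2). In the second, \eqref{wlower} shows that a phase serving $h$ but not $g$ trails, by order $X$, the phase obtained by adding $g$. Hence $\mu_g\ge\mu_h-o(1)$, and lane $g$ is nonempty. In both cases $u_g\ge u_h$.
\end{proof}

The second lemma follows one oscillation. Define the cone
\[
\mB=\Big\{x\ge0:\ x_\ell<\rho x_{r-1}\ \text{for }\ell\le r-2,\quad |x_g-2x_{r-1}|<\tfrac14\rho^2x_{r-1}\ \text{for all lanes }g\Big\}.
\]
It is open relative to the nonnegative orthant. Put $T=2^r/\rho$.

\begin{lemma}\label{lem:cycle}
Let $x$ be a fluid solution with $x(0)$ in the closure of $\mB$ and $x_{r-1}(0)=1$. Then there is a time $t^*\le T$ such that $x(t^*)\in\mB$, $x_{r-1}(t^*)\ge49$, and $y\ge7\rho$ on $[0,t^*]$.
\end{lemma}

\begin{proof}
By (F1), no coordinate falls faster than at rate one, and
\begin{equation}\label{upper}
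x_\ell(t)\le\rho(1+2t)\ \ (\ell\le r-2),\qquad x_{r-1}(t)\le1+2\rho t,\qquad y(t)\le2.01+\rho t .
\end{equation}
By (F6), the distance between any two lanes is nonincreasing. Hence $y-y_-\le\rho^2/2$ at all times.

Write $x_r=y$, and call level $\ell\ge1$ \emph{blocked} when $x_\ell<8x_{\ell-1}$. By (F2), a blocked level is not served. By (F1),
\begin{equation}\label{prop}
\text{while }u_{\ell-1}=0,\quad x_\ell-8x_{\ell-1}\text{ falls at rate at least }6\rho\ \ (\text{at least }7\rho\text{ if }\ell=r).
\end{equation}

\emph{Step 1: the lanes stop in-road $0$.}
By (F3) and \eqref{upper}, $x_{r-1}$ falls at rate at least $1-2\rho$ whenever it exceeds $8\rho(1+2t)$. Therefore
\begin{equation}\label{small}
x_{r-1}(t)\le8\rho(1+2t)\qquad\text{for }t\ge1 .
\end{equation}
On $[0,0.7]$ we have $8x_{r-1}\ge2.4>y$, so the lanes are blocked. It follows that $y_-\ge1.99-1.3=0.69$ on $[0,2]$. On $[1,2]$, \eqref{upper} and \eqref{small} give $8x_{r-1}+\rho^2x_0<0.33$. Thus the condition of (F5) holds on $[1,2]$. Let $t_1\in(2,\infty]$ be the first later time at which it fails.

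From time $1$ until $t_1$ we have $u_0=0$, and we claim that on this interval
\begin{equation}\label{lower}
x_\ell(t)\ge\rho(t-1)\qquad\text{for }0\le\ell\le r-1 .
\end{equation}
This is clear for $\ell=0$. Suppose it holds for $\ell-1$. Wherever $x_\ell(t)<\rho(t-1)$, level $\ell$ is blocked and grows at rate at least $\rho$. So $x_\ell$ cannot cross below this line, which proves the claim. Before $t_1$ we thus have $8\rho(t-1)<y(t)\le2.01+\rho t$, and so $\rho t_1\le0.29$.

\emph{Step 2: all levels become blocked.}
For $t>3/2$ we have $1+2t<8(t-1)$. By \eqref{upper} and \eqref{lower}, levels $1,\dots,r-2$ are blocked on $(3/2,t_1]$. On that interval $x_{r-1}-8x_{r-2}$ is strictly decreasing by \eqref{prop}. It starts at no more than $32\rho$ by \eqref{small}, and by (F3) it falls at rate at least one while positive. Hence level $r-1$ is also blocked at $t_1$.

Put $t_2=t_1+\rho/4$. On $[t_1,t_2]$,
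\[
8x_0\ge\rho(8t_1-10)>\rho(1+2t_2)\ge x_1 .
\]
So level $1$ stays blocked, and by \eqref{prop} so do levels $2,\dots,r-1$. At $t_1$ we have $y_-=8x_{r-1}+\rho^2x_0$ and $x_0\le1$, which gives $y-8x_{r-1}\le3\rho^2/2$. By \eqref{prop}, this difference falls by at least $7\rho^2/4$ on $[t_1,t_2]$. Thus all of the levels $1,\dots,r$ are blocked at $t_2$. Moreover $y\ge8x_{r-1}\ge8\rho$ on $[2,t_1]$, so $y\ge7\rho$ on $[0,t_2]$.

\emph{Step 3: the levels are released in order.}
Put $s_0=t_2$. For $1\le\ell\le r$, let $s_\ell$ be the first time after $t_2$ at which level $\ell$ is not blocked. By \eqref{prop}, $s_1\le s_2\le\dots\le s_r$. Say that a level $\ell<r$ \emph{drains} on an interval if $u_\ell=1$ almost everywhere that $x_\ell>0$. A draining level falls at rate at least $1-2\rho$ until it reaches zero, and then remains at zero.

We show by induction that each level $\ell<r$ drains on $[s_\ell,s_r)$. For $\ell=0$ this is (F4). Suppose that $s_{\ell-1}<\infty$ and that level $\ell-1$ drains on $[s_{\ell-1},s_r)$, where $1\le\ell\le r$. Level $\ell$ cannot be blocked once level $\ell-1$ is empty. Using \eqref{upper} and $s_{\ell-1}>2$, we get
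\[
s_\ell\le s_{\ell-1}+\frac{x_{\ell-1}(s_{\ell-1})}{1-2\rho}\le2s_{\ell-1}.
\]
Now let $\ell<r$. The difference $x_\ell-8x_{\ell-1}$ is zero at $s_\ell$. On $[s_\ell,s_r)$ it increases at rate at least $8(1-2\rho)-1>0$ while $x_{\ell-1}>0$, and it equals $x_\ell$ afterwards. Hence $x_\ell\ge8x_{\ell-1}$ on this interval, and level $\ell$ drains there by (F3). This completes the induction. It also gives $s_r\le2^rt_2\le T$.

\emph{Step 4: the waiting times grow geometrically.}
For $1\le\ell\le r-1$, level $\ell$ is blocked on $[t_1,s_\ell)$, so its bound \eqref{lower} persists until $s_\ell$. Put $v_\ell=s_\ell-1\ge1$. For $1\le\ell\le r-3$, \eqref{lower} and \eqref{upper} give
\[
8\big(\rho v_\ell-(v_{\ell+1}-v_\ell)\big)\le8x_\ell(s_{\ell+1})=x_{\ell+1}(s_{\ell+1})\le5\rho v_{\ell+1}.
\]
Therefore
\[
v_{\ell+1}\ge\frac{8+8\rho}{8+5\rho}\,v_\ell\ge(1+\rho/3)\,v_\ell ,
\]
and \eqref{rdef} yields $\rho s_{r-1}\ge100$.

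\emph{Step 5: the solution returns to $\mB$.}
Let $H=x_{r-1}(s_{r-1})\ge\rho(s_{r-1}-1)\ge99$. The lanes have been blocked since $t_2$, and $\rho t_2\le1$. With \eqref{upper} this gives $99\le y(s_{r-1})\le H+3$. On $[s_{r-1},s_{r-1}+H/7]$ we then have
\[
y\le H+3+\rho H/7<12H/7\le2x_{r-1},
\]
so this interval ends before $s_r$. At its start, each of the levels $0,\dots,r-2$ holds at most $x_{r-2}(s_{r-1})=H/8$, by Step 3. These levels drain, so they are empty from the end of the interval until $s_r$.

At $s_r$ we have $y=8x_{r-1}>0$. By continuity there is a $t^*\in(s_{r-1}+H/7,s_r)$ with $y(t^*)=2x_{r-1}(t^*)$. Since $y$ increases on $[t_2,s_r]$, we have $x_{r-1}(t^*)\ge49$ and $y\ge7\rho$ on $[0,t^*]$. Finally $y-y_-\le\rho^2/2<\rho^2x_{r-1}(t^*)/4$, so $x(t^*)\in\mB$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:fresh}]
Use the network of Section~\ref{sec:one}. Here $\hat w_i=z_iQ_i$, where $z_i\in\{0,1/k,\dots,1\}$ is the fraction of exits in the current sample. Let $Z=\{i:z_i>0\}$. Each in-road belongs to $Z$ with probability $\pi$, independently of the others and of the past. Call a cycle \emph{exceptional} if $Z$ is empty or $|Z|>1/(4\beta)$. By Markov's inequality, this has probability at most $e^{-M}+4\beta(M+1)=\rho/8$.

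Suppose that all queues are at least $B$, and let $i\notin Z$. There are three facts to note.
\begin{itemize}
\item If $Z$ is empty, all phases have equal shares, so $\mu_i\le\beta+2^{-n}\le2\beta$.
\item If $Z$ is nonempty, the phase serving $i$ at rate $1/2$ trails the best phase by at least $B/(2k)$.
\item If the cycle is not exceptional, every phase of rate $\beta$ has weight at most $\frac14\max_{i'}\hat w_{i'}$. It therefore trails the best phase by at least $B/(4k)$.
\end{itemize}
Consequently, for large $B$, every in-road satisfies
\[
\mu_i\le\bI[i\in Z]+2\beta\,\bI[\text{exceptional}]+\rho\beta/8 .
\]
Averaged over the current sample, the right side is at most $\rho\beta/2$. A served car exits with probability $\xi$, while arrivals have rate $\rho\beta\xi$. So, as long as all queues are at least $B$, each has conditional drift at least $d=\rho\beta\xi/2$ and increments bounded by one.

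With positive probability all queues equal $2B$ after $2B$ cycles. From then on each $e^{-dQ_i(t)}$, stopped when some queue first falls below $B$, is a supermartingale, because $e^{-v}\le1-v+v^2$ for $|v|\le1$. The probability of ever stopping is thus at most $ne^{-dB}$, which is less than one for large $B$. On the complementary event, the strong law for bounded martingale differences gives $\liminf_tQ_i(t)/t\ge d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbiased}]
Each in-road has one outgoing link. The identity $\bE f_{ii',t,m}=\bar p_{ii'}$ holds for every $\bar p_{ii'}\in(0,1)$. Letting $\bar p_{ii'}\to1$ shows that the estimate equals one whenever all $m\ge m_0$ observed cars continued.

Since $\eta<\infty$, every phase always has a positive share. So with positive probability, by cycle $m_0+1$ each in-road has served exactly $m_0$ cars and all of them have continued. Until another car is served, all four estimates equal one, and the traffic phase at junction $j$ has weight
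\[
\tfrac12\big(Q_{h_j}(t)+Q_{l_j}(t)-2Q_{h_{3-j}}(t)\big).
\]
Condition on the future arrivals, and compute $\mu_i(t)$ along the path with no further service. By the strong law of large numbers, the weight above is almost surely asymptotic to $-(a_h-a_l)t/2$. The pedestrian phase has weight zero, so $\sum_t\mu_i(t)<\infty$. Also $\mu_i(t)\le1/2$. The conditional probability that no further car is served is therefore $\prod_{t>m_0}\prod_i(1-\mu_i(t))>0$.
\end{proof}

The next proof uses the quadratic drift method of \cite{TE,Le}. The errors made before a window has filled are charged to the largest queue, in the spirit of \cite{FLW}.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Choose $\gamma>1/\sqrt c$ such that $\epsilon':=\epsilon-2|\mI|S_{\max}\gamma>0$. Let $|\cdot|$ be the Euclidean norm and put $V(t)=|Q(t)|^2/2$. Let $K_0$ be an upper bound on $|Q(t+1)-Q(t)|^2/2$. Suppressing $t$, write
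\[
d_i=\bE[D_i\mid\mF_t],\qquad w_i=Q_i-\sum_{i'}\bar p_{ii'}Q_{i'},\qquad e_i=\hat w_i-w_i .
\]
Then $|e_i|\le\max_{i'}Q_{i'}$, and
\begin{equation}\label{drift0}
\bE[V(t+1)-V(t)\mid\mF_t]\le K_0+Q\cdot a-d\cdot w .
\end{equation}

Let $s$ satisfy \eqref{slack}. We use three inequalities.
\begin{itemize}
\item We have $d_i\le\mu_i$, with equality unless $Q_i<S_{\max}$, in which case $\hat w_i<S_{\max}$. Hence $d\cdot\hat w\ge\mu\cdot\hat w-|\mI|S_{\max}^2$.
\item The distribution \eqref{split} has entropy at most $\log|\mS_j|$, which gives $\sum_\sigma P^j_\sigma W_\sigma\ge\max_\sigma W_\sigma-\eta^{-1}\log|\mS_j|$ \cite[Lemma 2]{Le}. Hence $\mu\cdot\hat w\ge s\cdot\hat w-\eta^{-1}\sum_j\log|\mS_j|$.
\item By \eqref{slack}, $s\cdot w\ge Q\cdot a+\epsilon Q^\Sigma$.
\end{itemize}
With $K=K_0+|\mI|S_{\max}^2+\eta^{-1}\sum_j\log|\mS_j|$, the right side of \eqref{drift0} is therefore at most $K-\epsilon Q^\Sigma+(d-s)\cdot e$.

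Let $E_t\in\mF_t$ be the event that $\bar q_{ii'}(t)\le\bar p_{ii'}+\gamma$ for all $i,i'$, and that $\bar q_{ii'}(t)\ge\bar p_{ii'}-\gamma$ whenever $N_i(t)\ge k(t)$. Hoeffding's inequality and a union bound over the possible values of $N_i(t)$ give
\[
\bP(E_t^c)\le2|\mI|^2(S_{\max}t+1)e^{-2\gamma^2k(t)}=o(1/t).
\]
Here we used $\gamma^2c>1$, and the fact that an incomplete window is stochastically smaller than a complete one. On $E_t$ we have $e_i\ge-\gamma Q^\Sigma$ for all $i$, and $e_i\le\gamma Q^\Sigma$ whenever $N_i(t)\ge k(t)$. Consequently
\begin{equation}\label{drift}
\bE[V(t+1)-V(t)\mid\mF_t]\le K-\epsilon'Q^\Sigma(t)+R(t),
\end{equation}
where
\[
R(t)=|\mI|S_{\max}Q^\Sigma(t)\,\bI[E_t^c]+|Q(t)|\sum_id_i(t)\,\bI[N_i(t)<k(t)] .
\]

It remains to show that $\sum_{t<\tau}\bE R(t)=o(\tau)$. Since $Q^\Sigma(t)=O(t)$ on every path, the first term of $R(t)$ has mean $o(1)$. In the mean of the second term we may replace $d_i(t)$ by $D_i(t)$, and on every path
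\[
\sum_{t<\tau}D_i(t)\,\bI[N_i(t)<k(t)]\le\max_{t<\tau}k(t)+S_{\max}=o(\sqrt\tau).
\]
Define $m_\tau<\infty$ by $m_\tau^2=\bE\max_{t\le\tau}|Q(t)|^2$. Then
\begin{equation}\label{Rsum}
\sum_{t<\tau}\bE R(t)\le o(\tau)+o(\sqrt\tau)\,m_\tau .
\end{equation}

Let $L$ be the martingale in the Doob decomposition of $V$. Its increment in cycle $t$ is $O(1+|Q(t)|)$, so Doob's $L^2$ inequality gives $\bE\max_{t\le\tau}|L(t)|=O(\sqrt\tau)(1+m_\tau)$. By \eqref{drift}, $V(t)\le K\tau+\sum_{u<\tau}R(u)+L(t)$ for all $t\le\tau$. Taking the maximum over $t$ and then expectations, we find $m_\tau^2\le O(\tau)+O(\sqrt\tau)\,m_\tau$. Hence $m_\tau=O(\sqrt\tau)$, and \eqref{Rsum} is $o(\tau)$.

Summing \eqref{drift} now gives $\epsilon'\sum_{t<\tau}\bE Q^\Sigma(t)\le K\tau+o(\tau)$. The theorem follows on letting $\tau\to\infty$ and then $\gamma\downarrow1/\sqrt c$.
\end{proof}

\subsection{Formal proof of Theorem~\ref{thm:short}}

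We now repeat the oscillation of Lemma~\ref{lem:cycle} along regular paths.

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Use the network of Section~\ref{sec:corr}, and put $X(t)=Q_{r-1}(t)/b_{r-1}$. On a path regular from $t_0$, call a cycle $\tau\ge t_0$ a \emph{start} if
\[
(Q_i(\tau)/b_i:i\in\mI)\in\mB\qquad\text{and}\qquad\tau\le TX(\tau).
\]
Since $Q_{r-1}(\tau)\le|\mI|\tau$, the ratio $\tau/X(\tau)$ at a start lies in $[b_{r-1}/|\mI|,T]$.

We claim that there is an $X^*$, independent of $t_0$ and of the regular path, with the following property. For every start $\tau$ with $X(\tau)\ge X^*$ there is a cycle $\tau'\in(\tau,\tau+TX(\tau)]$ such that
\begin{equation}\label{step}
(Q_i(\tau')/b_i)_i\in\mB,\qquad X(\tau')\ge2X(\tau),\qquad \min_{\tau\le t\le\tau'}Q^\Sigma(t)\ge\rho b_rX(\tau).
\end{equation}
If not, there are regular paths and starts $\tau_\nu$ with $X_\nu=X(\tau_\nu)\to\infty$ for which no such cycle exists. By Lemma~\ref{lem:limit}, a subsequence of the scaled paths converges to a fluid solution, and this solution satisfies the hypotheses of Lemma~\ref{lem:cycle}. Since $\mB$ is a relatively open cone, $\tau'=\tau_\nu+\lfloor X_\nu t^*\rfloor$ satisfies \eqref{step} for large $\nu$. This contradiction proves the claim.

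The cycle $\tau'$ is again a start, because $\tau'\le2TX(\tau)\le TX(\tau')$. For $\tau\le t\le\tau'$ we also obtain
\begin{equation}\label{linear}
Q^\Sigma(t)\ge\frac{\rho b_r}{2T}\,t .
\end{equation}
By the definition of $\Omega_2(t_0)$, every large $t_0$ is itself a start, with $X(t_0)=t_0/b_{r-1}\ge X^*$. By induction, \eqref{linear} holds for all $t\ge t_0$ on every path regular from $t_0$. These paths have positive probability, so the queues diverge.

Finally, let the window have constant length $k$. The queues together with the last $k$ destinations at each in-road form a time-homogeneous Markov chain. Its initial state $o$ has empty queues and windows consisting of exits. By what we have just proved, $o$ is transient.

The state $o$ can be reached from every state. Indeed, a nonempty in-road at the lowest nonempty level has positive weight, so some car at its junction is served with positive probability. The network can therefore empty, with no arrivals and with every served car exiting. After that, $k$ cars can pass one at a time through each in-road and exit. A recurrent state leads only to recurrent states, so all states are transient. Only finitely many states have $Q^\Sigma$ below any given bound, and hence $Q^\Sigma(t)\to\infty$ almost surely.
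\end{proof}

\end{document}
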